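# Sharp stepsize thresholds for NGD with Heavy Ball and Nesterov momentum

Claude

*Autonomous unpublished manuscript*

**Abstract.** The NGD step size compares two consecutive gradients through a test with one tolerance $\eta_0$. Chung, Chung and Hoai combined it with Heavy Ball and Nesterov momentum $\gamma$. They proved an ergodic $O(1/k)$ rate for strongly convex functions when $\eta_0$ is below a multiple of the inverse condition number. We show that a bound on $\eta_0$ depending only on $\gamma$ suffices. Under it, on every smooth convex function with a minimizer, the unchanged algorithms converge and the last iterate has error $o(1/k)$. The rate is linear under quadratic growth. For Nesterov momentum our bound is the exact threshold for every $\gamma\ge1/\sqrt2$. For Heavy Ball it is exact for infinitely many $\gamma$ and asymptotically exact as $\gamma\to1$. Smaller bounds of the same order require only a locally Lipschitz gradient.

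## 1 Introduction

Adaptive step sizes are useful because the smoothness and convexity constants of a problem are rarely known. Their convergence theory should therefore prescribe parameters without these constants. In this paper we determine such parameters for two adaptive momentum methods.

We consider the problem

$$\min_{x\in\mathbb R^d}f(x),$$

where $f$ is convex and differentiable, with solution set $X^*\neq\emptyset$ and optimal value $f^*$. We write $g^k=\nabla f(x^k)$, $\Delta^k=x^k-x^{k-1}$ and $t_\pm=\max(\pm t,0)$.

Gradient Descent takes the step $x^{k+1}=x^k-\lambda_kg^k$. The Heavy Ball method [16] and Nesterov's method [14] add momentum with a factor $\gamma\in[0,1)$. The NGD rule reduces the step size when

$$\lambda_{k-1}\|g^k-g^{k-1}\|>\eta_0\|\Delta^k\|$$

and increases it otherwise. The two combinations, NGDm and NGD Nesterov, were introduced in [2].

Theorems 4.1 and 4.2 of [2] give an $O(1/k)$ bound at the average of the iterates when $f$ is $L$-smooth and $\mu$-strongly convex. Their hypotheses force $\eta_0<(1-\gamma)\mu/L$ and $\eta_0<\mu/L$, respectively. Their constants depend on the trajectory up to an unknown index.

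We replace these conditions by $\eta_0<\eta_H(\gamma)$ and $\eta_0<\eta_N(\gamma)$, where

$$\eta_H(\gamma)=(1-\gamma)\sqrt{2(1+\gamma)},\qquad
\eta_N(\gamma)=\begin{cases}\dfrac{\sqrt{2(1+\gamma)}}{1+2\gamma},&\gamma\le1/\sqrt2,\\[3mm]
\sqrt{\dfrac{2(1-\gamma^2)}{1+2\gamma-2\gamma^3}},&\gamma\ge1/\sqrt2.\end{cases}\tag{1}$$

We also remove strong convexity and bound the last iterate, with constants independent of the trajectory. The admissible ranges are as follows.

| | NGDm | NGD Nesterov |
|---|---|---|
| Lipschitz gradient | $\eta_0<\eta_H$ | $\eta_0<\eta_N$ |
| This bound is exact for | $\gamma=\cos(2\pi/K)$, $K=4,5,\dots$ | all $\gamma\in[1/\sqrt2,1)$ |
| Gap for other $\gamma$ | factor tending to $1$ as $\gamma\to1$ | factor below $1.09$ |
| Locally Lipschitz gradient | $\eta_0\le(1-\gamma)/3$ | $\eta_0\le\sqrt{1-\gamma^2}/3$ |

Section 2 reviews related work and section 3 gives the step size lemmas. We prove convergence in section 4 and construct the counterexamples in section 5.

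## 2 Related work

The study [13] showed that Gradient Descent can take its step size from consecutive gradients on convex, locally smooth functions, and [9] extended this to proximal methods. The NGD rule comes from [8] and is close to a rule in [12]. A proximal version appears in [7]. The closest works with momentum are [2] and its sequel [3], which proves ergodic sublinear rates for convex functions with a globally Lipschitz gradient.

The methods in [1, 11, 17] reach accelerated rates without line search, and [19] proves linear convergence for several methods of this kind. These are different algorithms, with varying momentum and curvature estimates that use function values. Their analyses do not cover the NGD test.

For step sizes chosen from $L$, the study [5] proved ergodic rates, and we use its shifted sequence in Lemma 4.1. Non-ergodic Heavy Ball rates appear in [18]. The passage from summability to $o(1/k)$ is standard; see [4]. Our energies combine quadratic inequalities in the spirit of [10].

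Our counterexamples borrow from two works on constant-step Heavy Ball. The study [6] introduced cycles on roots of unity and realized them by smooth, locally quadratic functions. The study [15] characterizes the convergence region and uses an extra coordinate to enter a cycle from a prescribed start. It also shows that a one-lag criterion is tight at the frequencies $2\pi/K$, a phenomenon that recurs in Theorem 5.1.

These constant-step results do not give our thresholds, because the NGD test sees only consecutive points and does not bound $\lambda_kL$. For example, at $\gamma=0$ our threshold is $\sqrt2$, whereas the constant-step threshold for $\lambda L$ is $2$. To our knowledge, no exact threshold for the NGD test on smooth convex functions was known.

## 3 Step Size

**Algorithm 1** (NGD step size). Fix $\lambda_0>0$, $0<\eta_1<\eta_0$ and positive numbers $\varepsilon_k$ with $E=\sum_k\varepsilon_k<\infty$. For $k\ge1$ set

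$$\lambda_k=\begin{cases}\eta_1\dfrac{\|\Delta^k\|}{\|g^k-g^{k-1}\|},&\text{if }\lambda_{k-1}\|g^k-g^{k-1}\|>\eta_0\|\Delta^k\|,\\[3mm](1+\varepsilon_{k-1})\lambda_{k-1},&\text{otherwise.}\end{cases}$$

We call the first case a *reset*, and write

$$u^k=\lambda_kg^k,\qquad t_k=\lambda_k/\lambda_{k-1},\qquad\omega_k=|t_k-1|,\qquad\omega_k^+=(t_k-1)_+.$$

A reset has $t_k<1$. Hence $\omega_k^+\le\varepsilon_{k-1}$, $\omega_k\le\max(1,E)$ and $\lambda_k\le e^E\lambda_0$.

**Lemma 3.1.** *For $k\ge1$ we have $u^k=\min(t_k,1)u^{k-1}+e^k+r^k$, where*

$$\|e^k\|\le\eta_0\|\Delta^k\|,\qquad\|r^k\|\le\omega_k^+\big(\|u^{k-1}\|+\eta_0\|\Delta^k\|\big).$$

*Proof.* At a reset take $e^k=\lambda_k(g^k-g^{k-1})$ and $r^k=0$. Otherwise take $e^k=\lambda_{k-1}(g^k-g^{k-1})$ and $r^k=\varepsilon_{k-1}(u^{k-1}+e^k)$. □

**Lemma 3.2.** *If $\nabla f$ is $L$-Lipschitz on a set containing the iterates, then*

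$$\lambda_k\ge\min(\lambda_0,\eta_1/L),\qquad\Omega:=\sum_{k\ge1}\omega_k\le2E+\ln(1+\lambda_0L/\eta_1).$$

*Proof.* As in [2, 12], a reset gives $\lambda_k\ge\eta_1/L$, and every other step increases $\lambda_k$. The other steps contribute at most $E$ to $\Omega$. The resets up to time $n$ contribute at most

$$\sum_{\text{resets }k\le n}\ln(1/t_k)\le\ln(\lambda_0/\lambda_n)+E.\qquad\square$$

## 4 Accelerated NGD

Both algorithms take $\lambda_k$ from Algorithm 1. They start with $x^1=x^0-\lambda_0g^0$ and $v^1=\nu g^0$. The choice in [2] is $\nu=1$; our results hold for every fixed $\nu\ge0$.

**Algorithm 2** (NGDm). For $k\ge1$,

$$v^{k+1}=\gamma v^k+u^k,\qquad x^{k+1}=x^k-v^{k+1}.$$

**Algorithm 3** (NGD Nesterov). For $k\ge1$,

$$v^{k+1}=\gamma v^k+u^k,\qquad x^{k+1}=x^k-\gamma v^{k+1}-u^k.$$

### 4.1 Assumptions

**Assumption 4.1.** *The function $f$ is convex, has a minimizer $x^*$, and has a locally Lipschitz gradient.*

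**Assumption 4.2.** *The gradient of $f$ is $L$-Lipschitz on $\mathbb R^d$.*

In this section $C$ denotes positive constants that depend only on $\gamma$, $\eta_0$ and $E$. We write $A\asymp B$ when $A\le CB$ and $B\le CA$. Put

$$D^2=\|x^0-x^*\|^2+(\lambda_0^2+\nu^2)\|g^0\|^2,$$

$$F_k=\lambda_k(f(x^k)-f^*),\qquad S_k=F_{k-1}+\|v^k\|^2+\|u^{k-1}\|^2.$$

For a fixed $k\ge2$ we abbreviate

$$a=-v^{k+1},\quad b=-v^k,\quad c=-v^{k-1},\quad u=u^k,\quad w=u^{k-1},\quad\Delta=\Delta^k.$$

Then $u=\gamma b-a$ and $w=\gamma c-b$. In Algorithm 2 we have $\Delta=b$. In Algorithm 3 we have $\Delta=\gamma b-w=(1+\gamma)b-\gamma c$.

By Lemma 3.1, the norms of $\Delta$, $u$ and $a$ are at most $C\sqrt{S_k}$, and $\|r^k\|\le C\varepsilon_{k-1}\sqrt{S_k}$. The same lemma gives

$$\|u-w\|\le\eta_0\|\Delta\|+C\omega_k\sqrt{S_k},\qquad\|u-w\|^2\le\eta_0^2\|\Delta\|^2+C\omega_kS_k.\tag{2}$$

Convexity gives

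$$F_k\le t_kF_{k-1}+\langle u,\Delta\rangle\le F_{k-1}+\langle u,\Delta\rangle+\omega_k^+S_k.\tag{3}$$

The next lemma reduces all our rates to one inequality.

**Lemma 4.1.** *Let Assumption 4.1 hold. Suppose that Algorithm 2 or 3 satisfies, for some $M\ge1$,*

$$S_k+\sum_{i\ge j}\|v^i\|^2\le MS_j\qquad\text{for all }k\ge j\ge2.\tag{4}$$

*Then the iterates stay in a ball $B$ with center $x^*$ and radius $C\sqrt MD$, and converge to a minimizer. Let $L_B>0$ be a Lipschitz constant of $\nabla f$ on $B$, and let $\underline\lambda=\min(\lambda_0,\eta_1/L_B)$. Then*

$$f(x^k)-f^*\le\frac{CM^2D^2}{\underline\lambda\,k}\quad(k\ge1),\qquad f(x^k)-f^*=o(1/k).\tag{5}$$

*If also $f(x)-f^*\ge\frac\mu2\operatorname{dist}(x,X^*)^2$ on $B$ for some $\mu>0$, then*

$$f(x^k)-f^*\le\frac{CMD^2}{\underline\lambda}\,2^{-k/n},\qquad n=\Big\lceil CM^2\Big(1+\frac1{\mu\underline\lambda}\Big)\Big\rceil.\tag{6}$$

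*Proof.* Lemma 3.1 gives $\|u^1\|\le C\|u^0\|$, and convexity gives $F_1\le\langle u^1,x^1-x^*\rangle$. Thus $S_2+\|x^2-x^*\|^2\le CD^2$.

Let $z^k=x^k-\frac{\beta}{1-\gamma}v^k$, with $\beta=\gamma$ for Algorithm 2 and $\beta=\gamma^2$ for Algorithm 3. Then $z^{k+1}=z^k-u^k/(1-\gamma)$. For $\hat x\in X^*$ we have $\langle u^k,x^k-\hat x\rangle\ge F_k$. Since $u^k=v^{k+1}-\gamma v^k$, it follows that

$$\|z^{k+1}-\hat x\|^2\le\|z^k-\hat x\|^2-\frac{2F_k}{1-\gamma}+C\big(\|v^k\|^2+\|v^{k+1}\|^2\big).\tag{7}$$

Summing (7) and using (4) gives, for $j\ge2$,

$$\sup_{k\ge j}\|x^k-\hat x\|^2+\sum_{k\ge j}S_k\le CM\big(\|x^j-\hat x\|^2+S_j\big).\tag{8}$$

With $j=2$ and $\hat x=x^*$ we obtain the ball $B$. Lemma 3.2 then gives $\lambda_k\ge\underline\lambda$. By (4) we also have

$$(k-j+1)S_k\le M\sum_{i=j}^kS_i.\tag{9}$$

Since $F_k\le S_{k+1}$, the choices $j=2$ and $j=\lceil k/2\rceil$ prove the two parts of (5).

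In particular, every cluster point of $\{x^k\}$ is a minimizer. The last term of (7) is summable and $v^k\to0$, so $\|x^k-\hat x\|$ converges for every $\hat x\in X^*$. Taking $\hat x$ to be a cluster point proves convergence.

Under quadratic growth,

$$\operatorname{dist}(x^j,X^*)^2\le\frac{4F_{j-1}}{\mu\underline\lambda}+2\|\Delta^j\|^2\le C\Big(1+\frac1{\mu\underline\lambda}\Big)S_j.$$

Apply (8) with $\hat x$ the projection of $x^j$ onto $X^*$. Then (9) gives $S_{j+n}\le S_j/2$ for all $j\ge2$. Together with (4), this proves (6). □

### 4.2 Heavy Ball Method

**Theorem 4.1.** *Let Assumption 4.1 hold and $0\le\gamma<1$. The iterates of Algorithm 2 converge to a minimizer and satisfy (5), and also (6) under quadratic growth, in each of the following cases.*

1. *Assumption 4.2 holds and $\eta_0<\eta_H(\gamma)$. Here $M=C(1+\lambda_0L/\eta_1)^C$.*
2. *$\eta_0\le(1-\gamma)/3$. Here $M=C$.*

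*Proof.* We verify (4).

*Case 1.* Let $Q(a,b)=(1-\gamma)\|a\|^2+\gamma\|a+b\|^2$. Substituting $a=\gamma b-u$ gives

$$2(1+3\gamma)\langle u,b\rangle+Q(a,b)=\|u+(1+\gamma)b\|^2-(1-\gamma)(1+2\gamma)\|b\|^2.$$

Since $u+(1+\gamma)b=\gamma(b+c)+(u-w)$, convexity of the squared norm gives

$$\|u+(1+\gamma)b\|^2\le\gamma\|b+c\|^2+\frac{\|u-w\|^2}{1-\gamma}.$$

Therefore

$$2(1+3\gamma)\langle u,b\rangle+Q(a,b)-Q(b,c)\le\frac{\|u-w\|^2-\eta_H^2\|b\|^2}{1-\gamma}.$$

Set $V_k=2(1+3\gamma)F_{k-1}+Q(b,c)$. The relation $w=\gamma(b+c)-(1+\gamma)b$ shows that $V_k\asymp S_k$, including when $\gamma=0$. By (2) and (3),

$$V_{k+1}\le(1+C\omega_k)V_k-\frac{\eta_H^2-\eta_0^2}{1-\gamma}\|v^k\|^2.$$

Iterating gives (4) with $M=Ce^{C\Omega}$, and Lemma 3.2 bounds $\Omega$.

*Case 2.* Now $\Omega$ is not known in advance to be finite, so we need an energy that resets cannot increase. Put $\delta=1-\gamma$, $\chi=2+2\gamma/\sqrt\delta$ and

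$$P(b,w)=\|b\|^2+\big(2\langle b,w\rangle+\chi\|w\|^2\big)_+.$$

Then $P(b,w)\asymp\|b\|^2+\|w\|^2$, and $P(b,tw)\le P(b,w)$ for $t\in[0,1]$. We claim that all vectors $b,p,e$ with $\|e\|\le\delta\|b\|/3$ satisfy

$$T:=2\langle p,b\rangle+P(\gamma b-p,p)\le P(b,p-e)-\frac{1-\gamma^2}9\|b\|^2.\tag{10}$$

Expanding gives

$$T=\gamma^2\|b\|^2+2\delta\langle p,b\rangle+\|p\|^2+J_+,\qquad J=2\gamma\big(\langle p,b\rangle+\|p\|^2/\sqrt\delta\big).$$

- Suppose $J\ge0$. Dropping the positive part in $P(b,p-e)$ and then maximizing over $p$, we get
$$\begin{aligned}T-P(b,p-e)&\le-(1-\gamma^2)\|b\|^2+2\langle b,e\rangle-\|p\|^2+2\chi\langle p,e\rangle-\chi\|e\|^2\\&\le-(1-\gamma^2)\|b\|^2+2\|b\|\|e\|+\chi(\chi-1)\|e\|^2.\end{aligned}$$
We have $\delta\chi(\chi-1)=2\delta+6\gamma\sqrt\delta+4\gamma^2\le2+8\gamma$. So the last two terms sum to at most $\frac89(1-\gamma^2)\|b\|^2$.

- Suppose $J<0$. Then $\langle p,b\rangle<-\|p\|^2/\sqrt\delta$, and so $\|p\|^2\le\delta\|b\|^2$. Since $1-2\sqrt\delta\le\gamma$,
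$$T\le\gamma^2\|b\|^2+(1-2\sqrt\delta)\|p\|^2\le\gamma\|b\|^2\le P(b,p-e)-\delta\|b\|^2.$$

This proves (10). Apply it with $p=u-r^k$ and $e=e^k$, so that $p-e=\min(t_k,1)w$. Replacing $p$ by $u$ changes $T$ by at most $C\|r^k\|\sqrt{S_k}\le C\varepsilon_{k-1}S_k$. By (3), the energy $V_k=2F_{k-1}+P(b,w)\asymp S_k$ therefore satisfies

$$V_{k+1}\le(1+C\varepsilon_{k-1})V_k-\frac{1-\gamma^2}9\|v^k\|^2.$$

This gives (4) with $M=C$. □

### 4.3 Nesterov's Accelerated Method

The two algorithms coincide at $\gamma=0$, so we now take $\gamma>0$.

**Theorem 4.2.** *Let Assumption 4.1 hold and $0<\gamma<1$. The iterates of Algorithm 3 converge to a minimizer and satisfy (5), and also (6) under quadratic growth, in each of the following cases.*

1. *Assumption 4.2 holds and $\eta_0<\eta_N(\gamma)$. Here $M=C(1+\lambda_0L/\eta_1)^C$.*
2. *$\eta_0\le\sqrt{1-\gamma^2}/3$. Here $M=C$.*

*Proof.* We again verify (4). From $\Delta=\gamma b-w$ and $a=\gamma b-u$ we obtain

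$$2\langle u,\Delta\rangle+\|a\|^2=\|u-w\|^2+\gamma^2\|b\|^2-\|w\|^2.\tag{11}$$

*Case 1, step 1: an energy identity.* Write $\eta=\eta_N(\gamma)$ and

$$\sigma=\gamma\big(1-(1+\gamma)\eta^2\big),\qquad\tau=\sigma_--\gamma^2(1-\eta^2),$$

$$Q(a,b)=\|a\|^2+2\sigma_+\langle a,b\rangle+\tau\|b\|^2.$$

By (1), we have $\sigma\le0$ for $\gamma\le1/\sqrt2$ and $\sigma\ge0$ for $\gamma\ge1/\sqrt2$. On both ranges, (1) gives

$$\eta^2(1+2\gamma+2\gamma^2)+2\gamma\sigma_++2\sigma_-=2.\tag{12}$$

We claim that

$$2\langle u,\Delta\rangle+2\sigma_+\langle u,b\rangle+Q(a,b)-Q(b,c)=\|u-w\|^2-\eta^2\|\Delta\|^2-\sigma_-\|b+c\|^2.\tag{13}$$

By (11), the left side minus $\|u-w\|^2$ equals

$$(\gamma^2-2+2\gamma\sigma_++\tau)\|b\|^2+2(\gamma-\sigma_+)\langle b,c\rangle-(\gamma^2+\tau)\|c\|^2.$$

Substitute $\Delta=(1+\gamma)b-\gamma c$ on the right side. The three coefficients agree by (12), the definition of $\sigma$, and the definition of $\tau$, respectively.

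Let $y^k=x^k+\gamma v^k$ and $G_k=\lambda_k(f(y^k)-f^*)$. For $k\ge2$ we have $y^k-y^{k-1}=b$ and $x^k=y^k+\gamma b$. Convexity along this line gives $f(y^k)-f(y^{k-1})\le\langle g^k,b\rangle$, so

$$G_k\le t_kG_{k-1}+\langle u,b\rangle.\tag{14}$$

Set

$$V_k=2F_{k-1}+2\sigma_+G_{k-1}+Q(b,c),\qquad\tilde S_k=S_k+\sigma_+G_{k-1}.$$

Combining (2), (3), (13) and (14), we get

$$V_{k+1}\le V_k-(\eta^2-\eta_0^2)\|\Delta^k\|^2+C\omega_k\tilde S_k.\tag{15}$$

*Step 2: a lower bound on the energy.* The form $Q$ can be indefinite, so (15) alone does not bound the iterates. We show that there is $\kappa>0$, depending only on $\gamma$, such that

$$\|c\|\le\|b\|\quad\Longrightarrow\quad\kappa\|b\|^2\le V_k+C\omega_kS_k.\tag{16}$$

Assume $\|c\|\le\|b\|$. For $\gamma\ge1/\sqrt2$, the number $\eta^2=2/\big(2\gamma+(1-\gamma^2)^{-1}\big)$ is less than $1$ and decreases in $\gamma$. It equals $66/163$ at $\gamma=5/6$.

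- If $\gamma\le1/\sqrt2$, then $\sigma_+=0$ and $\tau\ge-1/2$. So $Q(b,c)\ge\|b\|^2/2$.

- If $1/\sqrt2\le\gamma\le5/6$, then $\eta^2>2/5$ and $\tau<0$. So
$$Q(b,c)\ge\big(1-2\gamma-\gamma^2+\gamma(2+3\gamma)\eta^2\big)\|b\|^2\ge(1-\gamma)(1-\gamma/5)\|b\|^2.$$

- If $\gamma\ge5/6$, we use the next iterate. From $F_k\ge0$, (2) and (3),
$$F_{k-1}\ge-\langle w,\Delta\rangle-\eta\|\Delta\|^2-C\omega_kS_k.$$
Expansion gives $Q(b,c)-2\langle w,\Delta\rangle=A\|b\|^2+(1+\eta^2)\|\Delta\|^2$, where
$$A=2-\gamma^2-\eta^2(1+\gamma)^2=\frac{\gamma^2\big(1-2(1+\gamma)^2(1-\gamma)\big)}{1+2\gamma(1-\gamma^2)}.$$
On this range $(1+\gamma)^2(1-\gamma)\le121/216$, so $A\ge-13/108$. Also $\eta<0.64$, so $(1-\eta)^2>1/8$. Finally $\|\Delta\|\ge(1+\gamma)\|b\|-\gamma\|c\|\ge\|b\|$. Hence
$$V_k+C\omega_kS_k\ge A\|b\|^2+(1-\eta)^2\|\Delta\|^2\ge\|b\|^2/216.$$

*Step 3: proof of (4).* Let $U_k=\max(V_k,\kappa\|v^{k-1}\|^2)$. Since $Q(b,c)\ge\|b\|^2/2-C\|c\|^2$ and $c=(w+b)/\gamma$, we have $U_k\asymp\tilde S_k$ and $|V_k|\le CU_k$.

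By (15), $V_{k+1}\le(1+C\omega_k)U_k$. The same bound holds for $\kappa\|v^k\|^2$: it is immediate if $\|b\|<\|c\|$, and otherwise follows from (16). Thus $U_k\le e^{C\Omega}U_j$ for $k\ge j\ge2$. Summing (15) now gives

$$\sum_{k\ge j}\|\Delta^k\|^2\le Ce^{C\Omega}U_j.$$

From $(1+\gamma)b=\gamma c+\Delta$ we get $(1+\gamma)\|v^k\|^2\le\gamma\|v^{k-1}\|^2+\|\Delta^k\|^2$. Therefore

$$\sum_{k\ge j}\|v^k\|^2\le\gamma\|v^{j-1}\|^2+\sum_{k\ge j}\|\Delta^k\|^2\le Ce^{C\Omega}U_j.$$

Finally, $L$-smoothness gives

$$G_{j-1}\le F_{j-1}+\gamma\langle u^{j-1},v^{j-1}\rangle+\tfrac12\lambda_{j-1}L\gamma^2\|v^{j-1}\|^2\le C(1+\lambda_0L)S_j.$$

So (4) holds with $M=C(1+\lambda_0L)e^{C\Omega}$. Lemma 3.2 and $\eta_1<\eta_0$ give the stated value of $M$.

*Case 2.* Put $m^2=\|w\|^2+(1-\gamma^2)\|b\|^2$. By Cauchy–Schwarz, $\|\Delta\|\le m/\sqrt{1-\gamma^2}$, so $\|e^k\|\le m/3$. By (11),

$$2\langle u,\Delta\rangle+\|a\|^2+\|u\|^2-\|b\|^2-\|w\|^2=\|u-w\|^2+\|u\|^2-\|w\|^2-m^2.$$

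Write $u-r^k=tw+e^k$ with $t\in[0,1]$. Then

$$\|(t-1)w+e^k\|^2+\|tw+e^k\|^2-\|w\|^2\le2\|w\|\|e^k\|+2\|e^k\|^2\le\tfrac89m^2.$$

Restoring $r^k$ costs at most $C\varepsilon_{k-1}S_k$. By (3), the energy $V_k=2F_{k-1}+\|b\|^2+\|w\|^2\asymp S_k$ satisfies

$$V_{k+1}\le(1+C\varepsilon_{k-1})V_k-m^2/9.$$

This gives (4) with $M=C$. □

## 5 Sharpness of the Thresholds

We say that an algorithm *fails* at $(\gamma,\eta_0)$ if the following holds for every admissible choice of $\lambda_0$, $\eta_1$, $\{\varepsilon_k\}$ and $\nu$. There are a strongly convex $C^\infty$ function $f$ with Lipschitz gradient and a point $x^0$ such that

$$\liminf_{k\to\infty}f(x^k)>f^*\qquad\text{and}\qquad\lim_{k\to\infty}f\Big(\frac1{k+1}\sum_{i=0}^kx^i\Big)>f^*.$$

Failure thus rules out even the ergodic conclusion of [2], within the function class of that paper.

### 5.1 From Cycles to Counterexamples

A *strict cycle* for Algorithm 2 or 3 is a $K$-periodic solution $(x^j,v^j,u^j)=(q^j,\hat v^j,h^j)$ of its two update equations in $\mathbb R^m$, with $K\ge2$, such that

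$$\langle h^j,q^j-q^i\rangle>0\quad(i\not\equiv j\bmod K),\qquad\|h^j-h^{j-1}\|<\eta_0\|q^j-q^{j-1}\|.\tag{17}$$

A cycle is not yet a run of the algorithm, since the step size keeps changing and the start is prescribed. The next lemma handles both issues, using the ideas from [6, 15] described in section 2.

**Lemma 5.1.** *If a strict cycle exists in $\mathbb R^m$, then the algorithm fails, with a function on $\mathbb R^{m+1}$.*

*Proof.* Let $\bar\lambda=\lambda_0\prod_{i\ge0}(1+\varepsilon_i)$ and $\tau_k=\prod_{i\ge k}(1+\varepsilon_i)^{-1}$, so that $\tau_k\uparrow1$. We construct $\varphi=\bar\lambda f$ and a trajectory with $u^k=\tau_k\nabla\varphi(x^k)$ and $v^1=(\nu/\bar\lambda)\nabla\varphi(x^0)$ such that

$$\|\nabla\varphi(x^k)-\nabla\varphi(x^{k-1})\|\le\eta_0\|x^k-x^{k-1}\|\qquad(k\ge1).\tag{18}$$

By (18) no reset occurs, so this trajectory is the run of the algorithm. We write $x=(y,s)\in\mathbb R^m\times\mathbb R$.

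*Step 1: a function carrying the cycle.* Let $\bar q$ be the mean of the $q^j$. By (17), there is $\zeta>0$ with $\langle h^j,\bar q-q^j\rangle<-\zeta$ for all $j$. Define

$$\ell_j(y)=\langle h^j,y-q^j\rangle+\tfrac\mu2\|y-q^j\|^2\qquad(1\le j\le K),$$

$$\ell_0(y)=-\zeta+\langle\bar h,y-\bar q\rangle+\tfrac\mu2\|y-\bar q\|^2.$$

Take $\bar h\ne0$ and $0<\mu<\min(1,\eta_0)$ small. Then $\ell_j$ is the unique largest of these functions at $q^j$, and $\ell_0$ is the unique largest at $\bar q$.

Their maximum is $\frac\mu2\|y\|^2$ plus a convex piecewise affine function. Convolve the latter with a smooth, even probability density of small support. The resulting sum $\Phi$ is $C^\infty$ and $\mu$-strongly convex, with bounded Hessian. It equals $\ell_j$ near $q^j$ and $\ell_0$ near $\bar q$.

*Step 2: the last coordinate.* Run the updates with steps $\tau_k$ on $\frac\mu2s^2$ from $s_0=1$. Denote the momentum by $p_k$, so that $p_1=\nu\mu/\bar\lambda$. We may assume $\mu$ so small that

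$$0\le p_1\le(1-\gamma)s_1,\qquad\gamma(1-\gamma)+2\mu\le\frac{1-\gamma}{2-\gamma}.$$

Suppose $s_k>0$ and $0\le p_k\le(1-\gamma)s_k$. For either algorithm, both $p_{k+1}$ and $s_k-s_{k+1}$ lie between $\tau_0\mu s_k$ and $\frac{1-\gamma}{2-\gamma}s_k$. Hence $s_{k+1}\ge s_k/(2-\gamma)$ and $p_{k+1}\le(1-\gamma)s_{k+1}$. By induction, $s_k$ decreases strictly to $0$.

*Step 3: following the cycle.* Start at time $N\ge3$ from $(q^N,\hat v^N)$ and run the updates with steps $\tau_k$ on $\Phi$. Call the positions $y^k$. While $y^k$ is near $q^k$, the deviation from the cycle evolves by a fixed linear map, plus a term of size $O(1-\tau_k)$. In each coordinate this map has characteristic polynomial

$$z^2-(1+\gamma-\mu)z+\gamma\qquad\text{or}\qquad z^2-(1+\gamma)(1-\mu)z+\gamma(1-\mu)$$

for Algorithm 2 or 3, respectively. All roots lie in the open unit disc.

In a suitable norm, the size $\xi_k$ of the deviation therefore satisfies $\xi_{k+1}\le\varrho\xi_k+A(1-\tau_k)$, with $\varrho<1$ and $A$ independent of $N$. For large $N$, induction keeps $y^k$ near $q^k$ and gives

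$$\sup_{k\ge N}\xi_k\le\frac{A(1-\tau_N)}{1-\varrho},\qquad\xi_k\to0.$$

By (17), we can fix $N$ so large that $\|\nabla\Phi(y^k)-\nabla\Phi(y^{k-1})\|\le\eta_0\|y^k-y^{k-1}\|$ for all $k>N$.

*Step 4: reaching the cycle.* From zero position and momentum, two inputs $u',u''$ produce the momentum $v=\gamma u'+u''$. The position is $-u'-v$ in Algorithm 2 and $-u'-(1+\gamma)v$ in Algorithm 3. So any state can be reached in two steps. Choose $w^0=\dots=w^{N-3}=0$ and $w^{N-2},w^{N-1}$ so that the inputs $\tau_kw^k$ lead from $y^0=0$ to $(q^N,\hat v^N)$. This defines $y^k$ for $k<N$.

Let $\psi$ be a smooth function that equals $1$ near the origin and is supported in a centered ball of radius less than $\min_{k<N}(s_k-s_{k+1})$. For $R>0$ put $x^k=(y^k,Rs_k)$ and

$$\varphi(y,s)=\Phi(y)+\frac\mu2s^2+\sum_{k<N}\big\langle w^k-\nabla\Phi(y^k),\,y-y^k\big\rangle\,\psi\Big(\frac{x-x^k}R\Big).$$

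The $k$-th summand vanishes near every other $x^i$ and near the hyperplane $s=0$. Its Hessian is uniformly $O(1/R)$. So for large $R$, the function $\varphi$ is strongly convex with bounded Hessian. Its gradient at $x^k$ is $(w^k,\mu Rs_k)$ for $k<N$, and $(\nabla\Phi(y^k),\mu Rs_k)$ for $k\ge N$. Thus $\{x^k\}$ obeys the updates.

For $k>N$, (18) follows from step 3 and $\mu<\eta_0$. For $k\le N$, the quotient of the two norms in (18) tends to $\mu$ as $R\to\infty$, so (18) holds for large $R$.

The cluster points of $\{x^k\}$ are the points $(q^j,0)$, and the averages converge to $(\bar q,0)$. The gradients of $\varphi$ there are $(h^j,0)$ and $(\bar h,0)$, all of which are nonzero. □

### 5.2 Heavy Ball Method

**Theorem 5.1.** *Let $0\le\gamma<1$, and let $K\ge4$ be the largest integer with $c_K:=\cos(2\pi/K)\le\gamma$. Algorithm 2 fails, in dimension five, whenever*

$$\eta_0>\hat\eta_H:=\sqrt{2(1-c_K)\big((1-\gamma)^2+2\gamma(1-c_K)\big)}.$$

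*We have $\hat\eta_H=\eta_H(\gamma)$ if $\gamma=c_K$, and $\hat\eta_H\le(1+1/K)^2\eta_H(\gamma)$ in general.*

*Proof.* Put $\theta=2\pi/K$ and $q^j=(e^{\mathrm ij\theta},\rho e^{2\mathrm ij\theta})\in\mathbb C^2=\mathbb R^4$, with $\rho>0$. The update equations hold with

$$\hat v^j=q^{j-1}-q^j,\qquad h^j=(1+\gamma)q^j-q^{j+1}-\gamma q^{j-1}.$$

For $1\le n<K$, the first component contributes to $\langle h^j,q^j-q^{j-n}\rangle$ the amount

$$(1-\cos\theta)(1-\cos n\theta)\Big[1+\gamma-(1-\gamma)\cot\frac\theta2\cot\frac{n\theta}2\Big].$$

For $n=1$ this equals $2(1-\cos\theta)(\gamma-\cos\theta)\ge0$. For $n\ge2$ it is positive, because the cotangent decreases strictly on $(0,\pi)$. At $n=1$ the second component contributes $2\rho^2(1-\cos2\theta)(\gamma-\cos2\theta)>0$. So the first condition in (17) holds for small $\rho$.

As $\rho\to0$,

$$\frac{\|h^j-h^{j-1}\|}{\|q^j-q^{j-1}\|}\to\big|(1-e^{\mathrm i\theta})(1-\gamma e^{-\mathrm i\theta})\big|=\hat\eta_H.$$

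Hence the second condition also holds for small $\rho$, and Lemma 5.1 applies.

Replacing $c_K$ by $\gamma$ in the formula for $\hat\eta_H$ gives $\eta_H$. Therefore

$$\frac{\hat\eta_H}{\eta_H}\le\frac{1-c_K}{1-\gamma}\le\frac{\sin^2(\pi/K)}{\sin^2(\pi/(K+1))}\le\Big(1+\frac1K\Big)^2.\qquad\square$$

### 5.3 Nesterov's Accelerated Method

Here we use cycles whose gradients form a regular simplex.

**Theorem 5.2.** *Let $0<\gamma<1$. Algorithm 3 fails, in a dimension depending on $\gamma$ and $\eta_0$, whenever*

$$\eta_0>\hat\eta_N:=\sqrt{\frac{2(1-\gamma^2)}{1+2\gamma-2\gamma^3}}.$$

*We have $\hat\eta_N=\eta_N(\gamma)$ for $\gamma\ge1/\sqrt2$, and $\hat\eta_N\le\sqrt{7/6}\,\eta_N(\gamma)$ otherwise.*

*Proof.* Let $h^j\in\mathbb R^K$ be the $j$-th basis vector minus $(1/K,\dots,1/K)$, with indices modulo $K$. Then $\langle h^i,h^j\rangle=\mathbf 1_{i\equiv j}-1/K$. Put

$$\alpha_1=1+\gamma,\qquad\alpha_i=\gamma^i\ \ (i\ge2),\qquad\beta_i=\sum_{l\ge0}\alpha_{i+lK}.$$

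Then $\beta_1>\dots>\beta_K$. Let $\bar\beta$ be their mean. The update equations hold with

$$\hat v^j=\sum_{i\ge1}\gamma^{i-1}h^{j-i},\qquad q^j-q^{j-1}=-\gamma\hat v^j-h^{j-1}=-\sum_{i=1}^K\beta_ih^{j-i}.$$

The sequence $q^j$ is periodic because the $h^j$ sum to zero over a period. For $1\le n<K$,

$$\langle h^j,q^j-q^{j+n}\rangle=\sum_{i=1}^n(\beta_i-\bar\beta)>0.$$

Moreover $\|h^j-h^{j-1}\|^2=2$, and as $K\to\infty$,

$$\|q^j-q^{j-1}\|^2=\sum_{i=1}^K\beta_i^2-K\bar\beta^2\to(1+\gamma)^2+\frac{\gamma^4}{1-\gamma^2}=\frac2{\hat\eta_N^2}.$$

So (17) holds for large $K$, and Lemma 5.1 applies.

For $\gamma\le1/\sqrt2$ we have

$$\frac{\hat\eta_N^2}{\eta_N^2}=\frac{1+3\gamma-4\gamma^3}{1+2\gamma-2\gamma^3}\le\frac76,$$

since $4\gamma-10\gamma^3\le\frac83\sqrt{2/15}<1$. □

## 6 Conclusion

NGDm and NGD Nesterov need neither strong convexity nor knowledge of the condition number. The largest safe tolerance is of order $1-\gamma$ for the first method and $\sqrt{1-\gamma}$ for the second. The same orders hold for locally Lipschitz gradients.

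For smooth convex functions and $\gamma=0.9$, the value used in the experiments of [2], the threshold is exactly $\eta_N(0.9)\approx0.532$ for NGD Nesterov. For NGDm it lies between $0.194$ and $0.223$. Without momentum it is exactly $\sqrt2$.

We have not determined the exact thresholds for the values of $\gamma$ where Theorems 5.1 and 5.2 leave a gap. The behavior at the threshold itself and the best constants under local smoothness also remain open.

## Reference

[1] E. Borodich and D. Kovalev. "Nesterov Finds GRAAL: Optimal and Adaptive Gradient Method for Convex Optimization". 2025. arXiv: 2507.09823.

[2] N. P. H. Chung, H. V. Chung, and P. T. Hoai. "Novel stepsize for some accelerated and stochastic optimization methods". Optimization Online, March 2024.

[3] N. P. H. Chung, P. T. Hoai, and H. V. Chung. "New efficient accelerated and stochastic gradient descent algorithms based on locally Lipschitz gradient constants". Optimization Online, November 2024.

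[4] D. Davis and W. Yin. "Convergence rate analysis of several splitting schemes". 2014. arXiv: 1406.4834.

[5] E. Ghadimi, H. R. Feyzmahdavian, and M. Johansson. "Global convergence of the Heavy-ball method for convex optimization". 2014. arXiv: 1412.7457.

[6] B. Goujaud, A. Taylor, and A. Dieuleveut. "Provable non-accelerations of the heavy-ball method". 2023. arXiv: 2307.11291.

[7] P. T. Hoai and N. P. D. Thai. "Composite optimization models via proximal gradient method with a novel enhanced adaptive stepsize". Optimization Online, 2024.

[8] P. T. Hoai et al. "A novel stepsize for gradient descent method". In: Operations Research Letters 53 (2024), 107072.

[9] P. Latafat, A. Themelis, L. Stella, and P. Patrinos. "Adaptive proximal algorithms for convex optimization under local Lipschitz continuity of the gradient". 2023. arXiv: 2301.04431.

[10] L. Lessard, B. Recht, and A. Packard. "Analysis and design of optimization algorithms via integral quadratic constraints". In: SIAM J. Optim. 26 (2016), pp. 57–95.

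[11] T. Li and G. Lan. "A simple uniformly optimal method without line search for convex optimization". 2023. arXiv: 2310.10082.

[12] H. Liu, T. Wang, and Z. Liu. "Some modified fast iterative shrinkage thresholding algorithms with a new adaptive non-monotone stepsize strategy for nonsmooth and convex minimization problems". In: Comput. Optim. Appl. 83 (2022), pp. 651–691.

[13] Y. Malitsky and K. Mishchenko. "Adaptive Gradient Descent without Descent". In: ICML, PMLR 119 (2020), pp. 6702–6712.

[14] Y. Nesterov. "A method for solving the convex programming problem with convergence rate $O(1/k^2)$". In: Proceedings of the USSR Academy of Sciences 269 (1983), pp. 543–547.

[15] D. Pasechnyuk-Vilensky and M. Takáč. "Two Answers on Heavy-Ball Dynamics". 2026. arXiv: 2610.09912.

[16] B. T. Polyak. "Some methods of speeding up the convergence of iteration methods". In: USSR Comput. Math. Math. Phys. 4.5 (1964), pp. 1–17.

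[17] J. J. Suh and S. Ma. "An Adaptive and Parameter-Free Nesterov's Accelerated Gradient Method for Convex Optimization". 2025. arXiv: 2505.11670.

[18] T. Sun et al. "Non-ergodic Convergence Analysis of Heavy-Ball Algorithms". In: AAAI (2019).

[19] W. Zhang and M. Yan. "Linear Convergence of Adaptive Accelerated Gradient Methods: A Unified Framework". 2026. arXiv: 2611.27366.
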